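# Thermometer Counts for Perfusion Identification Problems arising in Hyperthermia

Claude

*Autonomous unpublished manuscript*

Magnetic resonance (MR) imaging during hyperthermia records a linear combination of temperature and perfusion. We ask how many point thermometers must be added to one such image in order to determine the perfusion in the stationary bio heat equation. For exact data on the whole of a smooth body, with positive piecewise constant sensitivities, the answer depends on a Morse index $N$. No thermometer is needed if and only if $N=0$. If $N=1$, one suffices, wherever it is placed. For $N\ge2$ the dimension decides. In two dimensions, any $2N-1$ thermometers on one boundary component suffice. In three dimensions no finite set suffices without an upper bound for the perfusion. Under an upper bound $M$, the optimal number of thermometers at mutual distance at least $M^{-1/22}$ is of exact order $(\log M)^{3/2}$.

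AMS MSC 2020: 35R30, 35J25, 35B05, 92C55

Keywords: Parameter identification, determining nodes, nodal domains, capacity

## 1 Introduction

In regional hyperthermia a tumor is warmed by microwaves, while the blood carries part of the heat away. The steady temperature $u$ solves

$$-\operatorname{div}(\kappa\nabla u)+w(u-u_a)=f\ \text{ in }\Omega,\qquad \gamma\frac{\partial u}{\partial n}+u=g\ \text{ on }\Gamma=\partial\Omega, \tag{1}$$

where $u_a$ is the constant arterial temperature and $w$ is the perfusion. Gänzler, Volkwein and Weiser [10] proposed to recover $w$ from the MR signal

$$m=a(u-u_{\rm bas})+b(w-w_{\rm bas}), \tag{2}$$

with known sensitivities $a,b$ and known offsets. They proved existence of regularized solutions and local convergence of an SQP method. They also checked a clinical reconstruction against a single temperature probe.

This article asks when such a check proves anything. How many thermometers, placed before the image is known, determine the perfusion together with (2)? We assume exact data on all of $\Omega$ and $a,b>0$. The answer involves the number

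$$N=\max_w\ \#\Big\{\text{negative eigenvalues of }-\operatorname{div}(\kappa\nabla\,\cdot\,)+w-\tfrac ab\,(u(w)-u_a)\Big\}, \tag{3}$$

with the homogeneous boundary condition of (1). In three dimensions, without an upper bound for $w$, the required number is zero for $N=0$, one for $N=1$, and infinite for $N\ge2$. On a planar cross section, where the computations of [10] take place, it is always finite.

The main work lies in three dimensions with $N\ge2$. Given $n$ thermometers at mutual distance at least $\sigma\le1$, we construct two perfusions that agree in all measurements and are bounded by $\sigma^{-21}\exp(Cn^{2/3})$. The distance between their temperature fields is independent of the thermometers. For evenly spread thermometers we prove a matching lower bound $\exp(n^{2/3}/C)$.

Perfusion identification from pure temperature images is treated numerically in [3]. The closest uniqueness analysis known to us is that of Bal and Ren [5], who use Ambrosetti–Prodi theory [2] to show that another internal functional need not determine an absorption coefficient. Our arguments for $N\le1$ are of this classical type. Determining nodes go back to Foias and Temam [9], where their density depends on bounds for the problem. Our planar result adapts the count of boundary zeros by Euler's formula; see [12].

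That sets of small capacity hardly affect the spectrum is due to Rauch and Taylor [16], and Hayman [13] observed the consequence for inner radii in three dimensions. Enciso and Peralta-Salas [8] prescribe nodal sets by changing the metric. For Laplace eigenfunctions in three dimensions, Charron [6], improving [7], finds zero-free balls of radius of order $(\lambda\log\log\lambda)^{-1/2}$ by capacity and growth estimates. In our problem the diffusion is fixed, the potential is unknown and coupled to the temperature, and exact zeros are prescribed. We obtain matching bounds in this setting.

In §2 we state the assumptions and prove the uniqueness results that need no upper bound for $w$. The three-dimensional problem is solved in §3. Examples follow in §4, and §5 concludes.

## 2 Identifiability conditions

Let $\Omega\subset\mathbf R^d$, $d\in\{1,2,3\}$, be bounded, open and connected, with smooth boundary. The tissues $\Omega_i$ are finitely many disjoint open subsets whose union has full measure. On each of them $\kappa,a,b$ are positive constants. On $\Gamma$, $\kappa$ is measurable and lies between positive constants. We assume $\gamma>0$, $f\in L^2(\Omega)$ and $g\in L^\infty(\Gamma)$, with no sign conditions on $f$ or $g-u_a$. For a constant $\underline w\ge0$ let

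$$W_{\rm ad}=\{w\in L^2(\Omega):w\ge\underline w\}.$$

Constants $C$ depend only on these data.

### 2.1 The identification problem

Put $c=a/b$, and for $y,\varphi\in H^1(\Omega)$ define

$$\langle Ay,\varphi\rangle=\int_\Omega\kappa\nabla y\cdot\nabla\varphi+\frac1\gamma\int_\Gamma\kappa y\varphi,\qquad \langle F,\varphi\rangle=\int_\Omega f\varphi+\frac1\gamma\int_\Gamma\kappa(g-u_a)\varphi .$$

The operator $A$ is coercive, and $A1\ge0$. The temperature rise $u-u_a$ is $v(w)=(A+w)^{-1}F$. Knowing $m$ is equivalent to knowing $w+cv(w)$.

Two distinct elements of $W_{\rm ad}$ with the same image $m$ are called *twins*. A set $S\subset\bar\Omega$ is *determining* if no twins have equal temperatures on $S$.

We use four standard facts. Inequalities are meant weakly. When used as domains, balls are intersected with $\Omega$, and test functions need not vanish on $\Gamma$.

- **(E1)** If $Q\in L^2(\Omega)$, solutions of $(A+Q)y=G$ are Hölder continuous on $\bar\Omega$ whenever $G$ has densities in $L^2(\Omega)$ and $L^\infty(\Gamma)$. For bounded $Q$, the Hölder norm is bounded in terms of $\|Q\|_\infty$, $\|y\|_2$ and the densities [15].
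- **(E2)** Let $y\ge0$, let $K$ be fixed and let $\delta$ be small. If $Ay\le Ky$ in $B_{2\delta}$, then $\sup_{B_\delta}y\le C\delta^{-d/2}\|y\|_{L^2(B_{2\delta})}$. If $Ay\ge-Ky$ in $B_{4\delta}$, the mean of $y$ on $B_{2\delta}$ is at most $C\inf_{B_\delta}y$ [11, Theorems 8.17, 8.18].
- **(E3)** If $Q\in L^2(\Omega)$, a continuous $y\ge0$ with $(A+Q)y\ge0$ is identically zero or positive on $\bar\Omega$ [17].
- **(E4)** If $Ay\in L^2(\Omega)$ and $k\ge0$, then $A(y-k)^+\le1_{\{y>k\}}Ay$ (Kato's inequality).

To obtain (E2) and (E3) at the boundary, divide by the principal eigenfunction of $A$, which is continuous and positive on $\bar\Omega$ [4]. This gives a Neumann problem, to which flattening and even reflection apply. We also use that $y1_D\in H^1(\Omega)$ if $y\in H^1(\Omega)\cap C(\bar\Omega)$ vanishes on the relative boundary of a relatively open set $D\subset\bar\Omega$.

By the comparison principle and (E1),

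$$\|(A+w)^{-1}(F+\rho)\|_\infty\le C\qquad\text{for all }w\ge0,\ 0\le\rho\le1. \tag{4}$$

By (E2) and (E4), a lower bound for $Q$ gives an upper bound for solutions:

$$(A+Q)z=0,\quad \|z\|_2=1,\quad Q\ge-K\quad\Longrightarrow\quad\|z\|_\infty+\|z\|_{H^1}\le C(K). \tag{5}$$

Let $\lambda_1(Q)<\lambda_2(Q)\le\dots$ be the eigenvalues of $A+Q$, and set

$$\Psi(w)=w-cv(w).$$

The number $N$ in (3) is the maximum over $W_{\rm ad}$ of $\#\{k:\lambda_k(\Psi(w))<0\}$. It is finite by (4).

### 2.2 Determining sets

The nodal domains of $z$ are the components of $\{x\in\bar\Omega:z(x)\ne0\}$.

**LEMMA 2.1** *Let $w_1,w_2$ be twins, $v_i=v(w_i)$ and $z=v_1-v_2$. Then $z\not\equiv0$ and*

$$(A+Q)z=0,\qquad Q=w_1-cv_2=w_2-cv_1. \tag{6}$$

*Moreover, $z$ has at most $N$ nodal domains.*

*Proof* Equality of the images means $w_1=w_2-cz$. Hence $z\not\equiv0$, and subtracting the state equations gives (6). Let $w=\min(w_1,w_2)=w_2-cz^+$. By (E4),

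$$(A+w)(v_2+z^+)\le F+z^+(w_2-cv_2-cz-Q)=F.$$

Thus $v(w)\ge v_2+z^+$, and

$$\Psi(w)\le w_2-cv_2-2cz^+=Q-c|z|.$$

For a nodal domain $D$, testing (6) with $z_D=z1_D$ now gives

$$\langle(A+\Psi(w))z_D,z_D\rangle\le-\int_Dc|z|^3<0.$$

The functions $z_D$ are orthogonal for this form. By the min-max principle there are at most $N$ of them. □

**THEOREM 2.2**

a) *The empty set is determining if and only if $N=0$.*

b) *If $N=1$, every single point of $\bar\Omega$ is determining.*

c) *If $d=1$ and $N\ge1$, any $N$ distinct points are determining.*

d) *If $d=2$ and $N\ge1$, any $2N-1$ distinct points on one component of $\Gamma$ are determining.*

*Proof* a) For $N=0$, Lemma 2.1 excludes twins. Conversely, suppose $\lambda_1(\Psi(w))<0$. The coercive functional

$$\tfrac12\langle(A+\Psi(w))y,y\rangle+\tfrac13\int_\Omega c|y|^3$$

has a negative minimum, attained at some $y\ge0$, $y\not\equiv0$. Its Euler equation gives $(A+w+cy)(v(w)-y)=F$. So $w$ and $w+cy$ are twins.

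b) The function $z$ of Lemma 2.1 has one sign, and by (E3) it has no zero.

c) By uniqueness for the initial value problem, every zero of $z$ is an interior point at which $z$ changes sign. Hence there are at most $N-1$ zeros.

d) Fix $x_0\in\bar\Omega$. Since $Q$ is bounded below, $A+Q1_B$ is coercive for a small ball $B$ around $x_0$. By (E1) and (E3), $\psi=(A+Q1_B)^{-1}1_{\Omega\setminus B}$ is continuous and positive. In $B$ the quotient $z/\psi$ solves $\operatorname{div}(\kappa\psi^2\nabla(z/\psi))=0$, with a Neumann condition on $\Gamma$. If $x_0\in\Gamma$, flatten the boundary and reflect evenly.

A solution of a planar, uniformly elliptic equation of this form is locally a harmonic function composed with a homeomorphism [1]. Consequently the interior of the zero set of $z$ is also closed, and therefore empty. It follows that each zero of $z$ is the end point of a path on which $z>0$ and of a path on which $z<0$. At the boundary, these paths are folded back into $\bar\Omega$.

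Suppose that $z$ has $k$ nodal domains and vanishes at $n\ge1$ points of a component $\Gamma_0$ of $\Gamma$. Choose one vertex in each nodal domain, and one in the component of $\mathbf R^2\setminus\bar\Omega$ bounded by $\Gamma_0$. Each of the $n$ zeros is accessible from three of these $k+1$ disjoint connected regions. This yields a simple planar bipartite graph with $n+k+1$ vertices and $3n$ edges. Euler's formula gives $3n\le2(n+k+1)-4$. Thus $n\le2k-2\le2N-2$. □

## 3 The three-dimensional problem

From now on $d=3$. Twins will be obtained from the following observation. Suppose that

$$(A+\bar w)\bar v=F+cz^2,\qquad(A+\bar w-c\bar v)z=0,\qquad\bar w\ge\underline w+c|z|,\qquad z\not\equiv0. \tag{7}$$

Multiplying out gives $(A+\bar w\mp cz)(\bar v\pm z)=F$. Hence $\bar w\mp cz$ are twins, and their temperatures agree exactly where $z=0$.

### 3.1 A critical perfusion

Let $\mathcal U=\{w\in C^1(\bar\Omega):w>\underline w\text{ on }\bar\Omega\}$ and $\Lambda(w)=\lambda_2(\Psi(w))$.

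**LEMMA 3.1** *If $N\ge2$, there exist $w_0\in\mathcal U$ and $\omega\in C^1(\bar\Omega)$ such that $\Lambda(w_0)=0$, this eigenvalue is simple, and $\Lambda'(w_0)\omega>0$.*

*Proof* The map $\Psi:\mathcal U\to L^\infty(\Omega)$ is smooth, with $\Psi'(w)\omega=\omega+c(A+w)^{-1}(v\omega)$, where $v=v(w)$.

(i) *Nondegeneracy.* We claim that for every nonzero complex-valued $\Phi\in\ker(A+\Psi(w))$,

$$\text{the functional }\ \omega\mapsto\int_\Omega\Phi^2\,\Psi'(w)\omega\ \text{ is not zero.} \tag{8}$$

Otherwise $\Phi^2=-v\psi$, where $\psi=(A+w)^{-1}(c\Phi^2)$. Then $\Phi$ vanishes on $\{v=0\}$, so we may test its equation with $\bar\Phi1_{\{v<0\}}$. Since $\Psi(w)\ge0$ on $\{v<0\}$, we find $\Phi=0$ there. Hence $(A+w+cv^+)\psi=0$. This forces $\psi=0$ and $\Phi=0$, proving (8).

(ii) *A separating set.* The open set $\mathcal N=\{\Lambda<0\}\subset\mathcal U$ is nonempty, because $N\ge2$ and $\mathcal U$ is dense in $W_{\rm ad}$. By (4), $\Lambda>0$ at large constants. Therefore the boundary $\mathcal Z$ of $\overline{\mathcal N}$, taken in $\mathcal U$, is nonempty. We have $\Lambda=0$ on $\mathcal Z$. Every open set $O$ meeting $\mathcal Z$ meets both the interior and the complement of $\overline{\mathcal N}$, so $O\setminus\mathcal Z$ is disconnected.

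(iii) *Simplicity.* Choose $w_0\in\mathcal Z$ so that $j=\dim\ker(A+\Psi(w_0))$ is minimal. Let $\phi_1,\dots,\phi_j$ be a real orthonormal basis of this kernel. Near $w_0$, the Schur complement of $A+\Psi(w)$ with respect to the kernel is a smooth symmetric $j\times j$ matrix $\mathcal M(w)$. It has the same nullity as $A+\Psi(w)$, and

$$\mathcal M'(w_0)\omega=\Big(\int_\Omega\phi_k\phi_l\,\Psi'(w_0)\omega\Big)_{k,l}.$$

By minimality, $\mathcal M=0$ on $\mathcal Z$ near $w_0$.

Suppose $j\ge2$. If the range of $\mathcal M'(w_0)$ consisted of the multiples of one matrix $\mathcal M_0$, we could choose $0\ne\alpha\in\mathbf C^j$ with $\alpha^T\mathcal M_0\alpha=0$. Then $\Phi=\sum\alpha_k\phi_k$ would contradict (8). So $\mathcal M'(w_0)$ has rank at least two, and $\mathcal Z$ lies locally in a submanifold of codimension two. The complement of that submanifold is connected and dense in a suitable neighborhood of $w_0$, contrary to (ii).

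Thus $j=1$, and (8) shows that $\Lambda'(w_0)\ne0$. □

Fix $w_0$, $\omega$ and a normalized $\phi\in\ker(A+\Psi(w_0))$. Call a bounded function $q\ge0$ *$\varepsilon$-thin* if some $e\in H^1(\Omega)$ with $\|e\|_{H^1}\le\varepsilon$ equals $1$ on $\{q>0\}$. For parameters $s,q,\rho$ put

$$\bar w=w_0+s\omega+q,\qquad\bar v=(A+\bar w)^{-1}(F+\rho),\qquad Q=\bar w-c\bar v. \tag{9}$$

The next lemma is a variant of the perturbation argument of [16].

**LEMMA 3.2** *For every $\eta>0$ there are $s_0,\varepsilon_0\in(0,1]$ with the following property. Let $|s|\le s_0$, let $q$ be $\varepsilon_0$-thin, and let $0\le\rho\le\varepsilon_0$. Then $\bar w\ge\underline w+\varepsilon_0$, and $\lambda=\lambda_2(Q)$ is simple with $|\lambda|\le1$. Moreover $\pm\lambda>0$ for $s=\pm s_0$, and a normalized eigenfunction $z$ satisfies $\|z-\phi\|_2\le\eta$.*

*Proof* By Lemma 3.1, choose $s_0$ so that $w_0+s\omega\in\mathcal U$ for $|s|\le s_0$, and so that the spectral assertions hold with strict inequalities when $q=\rho=0$. If no $\varepsilon_0$ works, there are counterexamples with $s_j\to s$, $\|\rho_j\|_\infty\to0$ and $\|e_j\|_{H^1}\to0$.

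For $\varphi\in C^1(\bar\Omega)$, the functions $\varphi_j=(1-e_j)\varphi$ converge to $\varphi$ in $H^1$ and satisfy $q_j\varphi_j=0$. The $\bar v_j$ are bounded in $H^1$. Testing with $\varphi_j$ identifies their weak limit as $v(w_0+s\omega)$. Hence $Q_j-q_j\to\Psi(w_0+s\omega)$ in $L^2$, and the eigenvalues for these potentials converge.

The min-max principle now gives $\lambda_k(Q_j)\to\lambda_k(\Psi(w_0+s\omega))$ for each $k$. Here the lower bound uses $q_j\ge0$, and the upper bound uses the test functions $\varphi_j$. Normalized second eigenfunctions are bounded in $H^1$. Testing again with $\varphi_j$, we see that they have subsequences converging in $L^2$ to a second eigenfunction of the limit problem. This contradicts the choice of the counterexamples. □

### 3.2 Failure of finitely many thermometers

**THEOREM 3.3** *Let $d=3$ and $N\ge2$. There are constants $C,\tau>0$ with the following property. Let $S=\{x_1,\dots,x_n\}\subset\bar\Omega$, $n\ge1$, have mutual distances at least $\sigma\in(0,1]$. Then there exist twins $w_1,w_2$ whose temperatures agree on $S$ and which satisfy*

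$$\|v(w_1)-v(w_2)\|_2=2\tau,\qquad\|w_1\|_\infty,\ \|w_2\|_\infty\le\sigma^{-21}\exp(Cn^{2/3}).$$

*Both are continuous and of class $H^1$ on each tissue. In particular, no finite set is determining.*

*Proof* We lay two disjoint thin networks through the body. A large perfusion suppresses negative values of $z$ on the first network and positive values on the second. Near each thermometer one of the networks is extended by a spur of adjustable length. A fixed point argument selects the lengths that produce exact zeros.

(i) *Constants independent of $S$.* By (4) and (5), there is a constant $K$, independent of $\eta$, such that in Lemma 3.2

$$|z|\le K,\qquad|V|\le K\quad\text{for }V=Q-q.$$

Put $K'=K^2/\min\kappa$. Since $\phi$ changes sign, we can choose points $p_\pm$ and numbers $\eta_0,R>0$ with $K'R^2\le\eta_0$, such that each closed ball $\bar B_{4R}(p_\pm)$ lies in one tissue and $\pm\phi\ge4\eta_0$ on it. Apply Lemma 3.2 with $\eta=\min(1/2,\eta_0|B_R|^{1/2})$. Choose $\tau>0$ such that $c\tau K\le\varepsilon_0$ and $c\tau^2K^2\le\varepsilon_0$.

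Let $\nu$ be a smooth vector field on $\mathbf R^3$ with $|\nu|\le1$, equal to the inner normal on $\Gamma$ and zero on $B_{4R}(p_\pm)$. Fix $0<h_0\le\min(1/8,R)$ so small that

$$x+h\nu(x)+\xi\in\bar\Omega\qquad\text{whenever }x\in\bar\Omega,\ 0\le h\le h_0,\ |\xi|\le h/2.$$

From now on put

$$h=h_0\sigma,\qquad\ell=n^{2/3},\qquad r=\sigma^3e^{-C_*\ell},\qquad\varepsilon=e^{-1/r^2}.$$

The constant $C_*$ is large and independent of $S$. The constants $C$ in steps (ii)–(v) do not depend on it.

(ii) *The networks.* Among any $k\ge2$ points of $\bar\Omega$, two can be joined in $\bar\Omega$ by a path of length at most $Ck^{-1/3}$. Remove one of the two and repeat. This produces a connected union of paths $T\subset\bar\Omega$, of total length at most $C\ell$, that contains $S$ and $p_\pm$.

For $\xi\in B_{h/2}(0)$ and $p'_\pm\in B_R(p_\pm)$, to be selected below, define

$$P_\pm(x,\mu)=x+\mu\,(h\nu(x)\pm\xi),$$

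$$\Sigma^0=(T\times\{1\})\cup(S\times[0,1]),\qquad\Sigma=\Sigma^0\cup\big(([p_+,p'_+]\cup[p_-,p'_-])\times\{1\}\big).$$

For $t\in[-1,1]^n$ write $t_i^\pm=\max(\pm t_i,0)$, and let

$$T_\pm(t)=P_\pm\Big(\big((T\cup[p_\pm,p'_\pm])\times\{1\}\big)\cup\bigcup_i\big(\{x_i\}\times[1-t_i^\pm,1]\big)\Big).$$

These are connected subsets of $\bar\Omega$, continuous in $t$ for the Hausdorff metric. Furthermore,

$$t_i=\pm1\quad\Longrightarrow\quad x_i\in T_\pm(t). \tag{10}$$

Since $n\sigma\le C\ell$, the sets

$$G^0=P_+(\Sigma^0)\cup P_-(\Sigma^0),\qquad G^1=P_+(\Sigma)\cup P_-(\Sigma)$$

have length at most $C\ell$. For $j=0,1$ define

$$E_j(x)=\frac1{|\log r|}\int_{G^j}\frac{d\mathcal H^1(p)}{(|x-p|^2+r^2)^{1/2}}.$$

These functions are smooth and superharmonic, and

$$\int_\Omega E_j+\int_{\mathbf R^3}(-\Delta E_j)\le\frac{C\ell}{|\log r|}\le\frac C{C_*}. \tag{11}$$

Each $G^j$ is the union of two connected sets of diameter at least $R$. Hence, within distance $10r$ of $G^j$,

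$$E_j\ge\frac1{|\log r|}\int_0^{R/2}\frac{d\delta}{\delta+11r}\ge\frac12. \tag{12}$$

We claim that $\xi,p'_+,p'_-$ can be selected so that, for all $t$,

$$\operatorname{dist}(T_+(t),T_-(t))\ge20r,\qquad E_0(p'_\pm\pm\xi)\le C/C_*. \tag{13}$$

Choose the three vectors independently and uniformly in their balls. Consider $P_+(x,\mu)\in T_+(t)$ and $P_-(x',\mu')\in T_-(t)$. If $\mu,\mu'<1$, these points lie on the spurs of different thermometers, because $t_i^+t_i^-=0$. Their distance is then at least $\sigma-4h\ge\sigma/2\ge20r$. Otherwise $\mu+\mu'\ge1$, and their difference is $(\mu+\mu')(\xi-\Xi)$, where

$$\Xi=\frac{x'-x+h(\mu'\nu(x')-\mu\nu(x))}{\mu+\mu'}.$$

The set $\Sigma$ can be covered by $Cn/r$ balls of radius $r$, and $\Xi$ is Lipschitz where $\mu+\mu'\ge1$. So the $20r$-neighborhood of the range of $\Xi$ has volume at most $C(n/r)^2r^3$. For fixed $p'_\pm$, the probability that $\xi$ lies in it is at most $Cn^2r/h^3\le1/4$.

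The function $E_0$ does not depend on $p'_\pm$. For fixed $\xi$, (11) and Markov's inequality show that each of the two bounds for $E_0$ in (13) fails with probability at most $1/4$. A choice satisfying (13) therefore exists.

(iii) *The fixed point map.* Let $\beta(y)=\min(1,y^+/\varepsilon)$ and

$$\theta_\pm=\min\big(1,(9-\operatorname{dist}(\cdot,T_\pm(t))/r)^+\big).$$

For $(\zeta,s,t)$ in the closed convex set

$$\mathcal K=\{\zeta\in C(\bar\Omega):|\zeta|\le K\}\times[-s_0,s_0]\times[-1,1]^n,$$

use (9) with

$$q=r^{-7}\big(\theta_+\beta(-\zeta)+\theta_-\beta(\zeta)\big),\qquad\rho=c\tau^2\zeta^2.$$

By (12), the function $e=\min(1,2E_1)$ equals $1$ on $\{q>0\}$. Since

$$\int_{\mathbf R^3}|\nabla e|^2=2\int_{\mathbf R^3}e\,(-\Delta E_1),$$

(11) gives $\|e\|_{H^1}^2\le C/C_*$. Thus $q$ is $\varepsilon_0$-thin, and Lemma 3.2 supplies $\lambda$ and $z$. Define

$$(\zeta,s,t)\mapsto\big(z,\ \Pi(s-\lambda),\ (\Pi(t_i-z(x_i)))_i\big),$$

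where $\Pi$ projects onto the relevant interval.

This maps $\mathcal K$ into itself. The potential $Q$ depends continuously on $(\zeta,s,t)$ in $L^\infty$, and $\lambda$ is simple. Together with (E1), this shows that the map is continuous and has relatively compact range. Schauder's theorem gives a fixed point.

At the fixed point, $\lambda>0$ would force $s=-s_0$, where $\lambda<0$. The case $\lambda<0$ is excluded in the same way. Hence

$$\zeta=z,\qquad(A+V+q)z=0.$$

We next prove that $z>0$ on $T_+(t)$. Reversing signs gives $z<0$ on $T_-(t)$.

(iv) *Positivity near $p'_++\xi$.* In $B_{4R}(p_+)$ the coefficient $\kappa$ is constant, and $\theta_-=0$ outside the $9r$-neighborhood of $G^0$. Where $\theta_-=0$ we have $qz\le0$, and hence $\Delta z\le K'$. In the $10r$-neighborhood of $G^0$, (12) gives $z+5KE_0>K$. Therefore

$$\tilde z=\min(z+5KE_0,K)$$

satisfies $\Delta\tilde z\le K'$ and $\tilde z\ge z$ throughout $B_{4R}(p_+)$.

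For $x\in B_{3R}(p_+)$, the mean of $z$ on $B_R(x)$ is at least $4\eta_0-\eta|B_R|^{-1/2}\ge3\eta_0$. The mean value inequality yields

$$z(x)+5KE_0(x)\ge\tilde z(x)\ge3\eta_0-K'R^2\ge2\eta_0.$$

The function $E_0$ changes by at most a factor $2$ over a distance $r$. By (13),

$$z\ge\eta_0\quad\text{on }B_r(p'_++\xi),\qquad\text{where }p'_++\xi\in T_+(t). \tag{14}$$

(v) *Propagation along the network.* Let $p\in T_+(t)$. On $B_{8r}(p)$ we have $\theta_+=1$ and $\theta_-=0$. By (E4), $y=(-z-\varepsilon)^+$ satisfies $Ay\le-\frac12r^{-7}y$ there. Testing with $\chi^2y$, for a cutoff $\chi$ supported in this ball, gives

$$\int\chi^2y^2\le Cr^7\int|\nabla\chi|^2y^2.$$

Divide the radii between $6r$ and $8r$ into $\lceil r^{-2}\rceil$ equal steps. Cutoffs for these steps have $|\nabla\chi|\le r^{-3}$, so each step reduces $\int y^2$ by a factor $Cr\le e^{-4}$. Hence $\|y\|_{L^2(B_{6r}(p))}\le\varepsilon^2$. By (E2), $y\le Cr^{-3/2}\varepsilon^2\le\varepsilon$ on $B_{4r}(p)$.

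Thus $z\ge-2\varepsilon$ on $B_{4r}(p)$. The function $Y=z+4\varepsilon$ satisfies there

$$Y\ge|z|,\qquad AY\ge-Vz-qz\ge-KY.$$

For $p,p'\in T_+(t)$ with $|p-p'|\le r$, (E2) now gives

$$\inf_{B_r(p')}Y\le C\inf_{B_r(p)}Y.$$

Every point of $T_+(t)$ is reached from $p'_++\xi$ in at most $C\ell/r$ such steps. By (14),

$$z\ge\eta_0e^{-C\ell/r}-4e^{-1/r^2}>0\qquad\text{on }T_+(t),$$

because $\ell r$ is small when $C_*$ is large.

(vi) *Exact zeros.* If $z(x_i)>0$, the fixed point equation forces $t_i=-1$. Then $x_i\in T_-(t)$ by (10), so $z(x_i)<0$, a contradiction. The case $z(x_i)<0$ is symmetric. Hence $z=0$ on $S$.

The triple $(\bar w,\bar v,\tau z)$ satisfies (7). The twins $\bar w\mp c\tau z$ are bounded by $C+r^{-7}$, and their temperatures differ by $2\tau z$. Their regularity follows from $q,z\in H^1(\Omega)\cap C(\bar\Omega)$. □

*Remark 1* The twins belong to the piecewise $H^1$ class of [10]. Three dimensions enter twice: thin tubes have small capacity, and a small translation separates two curves.

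### 3.3 Bounded perfusions

We now show that the exponent $2/3$ in Theorem 3.3 is optimal.

**THEOREM 3.4** *Let $d=3$. There are $C,h_1>0$ with the following property. Suppose that $0<h\le h_1$ and that every point of $\Omega$ lies within distance $h$ of a finite set $S\subset\bar\Omega$. If two twins have equal temperatures on $S$, then both satisfy*

$$\|w_i\|_\infty\ge\exp\big(1/(Ch^2)\big).$$

*Proof* Normalize the function $z$ of Lemma 2.1 in $L^2$. By (4) and (6), $-C\le Q\le M$, where $M=C+\min_i\|w_i\|_\infty$ may be assumed finite. By (5), $\|z\|_\infty+\|z\|_{H^1}\le C$, independently of $M$. Throughout, $h$ is small.

(i) *Choice of a thermometer.* Take a maximal $h$-separated subset of $S$. Let $S'$ consist of its points $x$ for which the full ball $B_{8h}(x)$ lies in one tissue. The balls $B_{2h}(x)$, $x\in S'$, cover $\Omega$ up to a set whose measure tends to zero with $h$. Since $z$ is uniformly bounded, they carry at least half of $\int z^2$. Bounded overlap gives

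$$\sum_{x\in S'}\Big(h^3+\int_{B_{8h}(x)}|\nabla z|^2\Big)\le C\sum_{x\in S'}\int_{B_{2h}(x)}z^2.$$

The same inequality holds for some single $x_0\in S'$, and its right side is at most $Ch^3$. The function $Z(x)=z(x_0+hx)$ on $B_8$ therefore satisfies

$$Z(0)=0,\qquad\int_{B_8}|\nabla Z|^2\le Ch^2,\qquad\int_{B_2}Z^2\ge\frac1C,$$

$$\Delta Z=\tilde qZ,\qquad-Ch^2\le\tilde q\le M.$$

We use Poincaré's and the trace inequality, and replace $Z$ by $-Z$ if necessary. The mean of $Z$ on $\partial B_\delta$ is then at least a constant $\eta_1>0$ for $1\le\delta\le8$, and $|\{Z\le0\}|\le Ch^2$.

(ii) *Decay of the negative part.* On a set $I\subset(4,8)$ of measure at least $2$, we have $\int_{\partial B_\delta}|\nabla Z|^2\le Ch^2$. Trudinger's inequality [14] on these spheres states that

$$\int_{\partial B_\delta}\exp\Big(\frac{(Z-\bar Z)^2}{C\|\nabla Z\|_{L^2(\partial B_\delta)}^2}\Big)\le C,$$

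where $\bar Z$ is the spherical mean. Hence, for $\delta\in I$, the set $\{Z\le0\}\cap\partial B_\delta$ has area at most

$$\alpha=C\exp(-1/(Ch^2)).$$

Let $y=Z^-$. It vanishes on more than half of each such sphere. The Sobolev inequality $W^{1,1}\subset L^2$ on the sphere therefore gives

$$\|y\|_{L^2(\partial B_\delta)}\le C\alpha^{1/2}\|\nabla y\|_{L^2(\partial B_\delta)}.$$

We follow Carleman's method and put $\mathcal D(\delta)=\int_{B_\delta}|\nabla y|^2$. For $4\le\delta\le8$, the function $y$ vanishes on more than half of $B_\delta$, so $\int_{B_\delta}y^2\le C\mathcal D(\delta)$. Multiplying the equation by $y$ and integrating, we obtain

$$\mathcal D(\delta)\le Ch^2\mathcal D(\delta)+C\alpha^{1/2}\mathcal D'(\delta)\qquad\text{for a.e. }\delta\in I.$$

As $\mathcal D$ is nondecreasing, $\mathcal D(4)\le C\exp(-\alpha^{-1/2}/C)$. Since $\Delta y\ge-Ch^2y$, local boundedness gives

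$$\sup_{B_2}y\le\varepsilon:=C\exp(-\alpha^{-1/2}/C).$$

(iii) *Growth away from the zero.* On $B_2$, the function $Y=Z+2\varepsilon$ satisfies $Y\ge|Z|$ and thus $\Delta Y\le MY$. Its spherical mean $\bar Y$ obeys $(\delta\bar Y)''\le M\delta\bar Y$. Consequently

$$\eta_1\le\bar Y(1)\le Y(0)\,\frac{\sinh\sqrt M}{\sqrt M}\le2\varepsilon e^{\sqrt M}.$$

It follows that $\sqrt M\ge\alpha^{-1/2}/C-C$, which proves the assertion. □

Consider sets $S\subset\bar\Omega$ with mutual distances at least $M^{-1/22}$. Let $n(M)$ be the least cardinality of such a set on which no two twins bounded by $M$ have equal temperatures.

**COROLLARY 3.5** *If $d=3$ and $N\ge2$, then for all sufficiently large $M$,*

$$C^{-1}(\log M)^{3/2}\le n(M)\le C(\log M)^{3/2}.$$

*Proof* For the upper bound, apply Theorem 3.4 to a maximal $h$-separated subset of $\bar\Omega$ with $h=(2C\log M)^{-1/2}$. For the lower bound, Theorem 3.3 with $\sigma=M^{-1/22}$ gives $M<M^{21/22}\exp(Cn(M)^{2/3})$. □

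## 4 Examples

If $v(\underline w)\ge0$, the maximum in (3) is attained at $w=\underline w$. Indeed,

$$(A+w)\big(v(\underline w)-v(w)\big)=(w-\underline w)\,v(\underline w)\ge0,$$

so $\Psi(w)\ge\Psi(\underline w)$. In this case $N$ is found from one linear eigenvalue problem.

For instance, let $g=u_a$ and $f=Pf_0$, where $f_0\ge0$ is a nonzero heating pattern and $P>0$ is the power. Put $v_*=(A+\underline w)^{-1}f_0>0$. Let $0<P_1<P_2\le\dots$ be the eigenvalues of

$$(A+\underline w)\varphi=P_j\,cv_*\varphi.$$

Then $N=\#\{j:P_j<P\}$. In three dimensions, without an upper bound for the perfusion, we obtain:

| Power | Thermometers required |
|---|---|
| $P\le P_1$ | none |
| $P_1<P\le P_2$ | one, at any position |
| $P>P_2$ | no finite number suffices |

There is also a local criterion, valid with surface cooling. Suppose that for some admissible $w$,

$$\frac ab\,(u-u_a)-w\ge\frac{20.2\,\kappa}{R^2}$$

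on a ball of radius $R$ inside one tissue. The second Dirichlet eigenvalue of the unit ball in $\mathbf R^3$ is $20.19\ldots$, so the min-max principle gives $N\ge2$.

## 5 Conclusion

In three dimensions, one probe anywhere in the body certifies every exact reconstruction as long as $N\le1$. Once $N\ge2$, no finite set of probes does so without an upper bound for the perfusion. This transition cannot be seen on a planar cross section, where finitely many surface readings always suffice.

The counterexamples use very high perfusion in thin vessels, and we do not claim that these values are physiological. Corollary 3.5 quantifies how an upper bound removes the ambiguity. The separation of the thermometers is needed only for our quantitative lower bound. We do not know whether the factor $\sigma^{-21}$ in Theorem 3.3 can be dropped.

## References

[1] Alessandrini, G. and Magnanini, R., 1994, Elliptic equations in divergence form, geometric critical points of solutions, and Stekloff eigenfunctions. *SIAM J. Math. Anal.*, 25:1259–1268.

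[2] Ambrosetti, A. and Prodi, G., 1972, On the inversion of some differentiable mappings with singularities between Banach spaces. *Ann. Mat. Pura Appl.*, 93:231–246.

[3] Andres, M., Blauth, S., Leithäuser, C. and Siedow, N., 2019, Identification of the blood perfusion rate for laser-induced thermotherapy in the liver. arXiv:1910.09199.

[4] Arendt, W., ter Elst, A.F.M. and Glück, J., 2020, Strict positivity for the principal eigenfunction of elliptic operators with various boundary conditions. *Adv. Nonlinear Stud.*, 20:633–650.

[5] Bal, G. and Ren, K., 2011, Non-uniqueness result for a hybrid inverse problem. In *Tomography and Inverse Transport Theory*, Contemp. Math. 559. AMS.

[6] Charron, P., 2026, Capacity estimates and improved lower bounds for the inner radius of nodal domains. arXiv:2608.01345.

[7] Charron, P. and Mangoubi, D., 2024, The inner radius of nodal domains in high dimensions. *Adv. Math.*, 452:109787.

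[8] Enciso, A. and Peralta-Salas, D., 2014, Eigenfunctions with prescribed nodal sets. arXiv:1404.1039.

[9] Foias, C. and Temam, R., 1984, Determination of the solutions of the Navier–Stokes equations by a set of nodal values. *Math. Comp.*, 43:117–133.

[10] Gänzler, T., Volkwein, S. and Weiser, M., 2004, SQP methods for parameter identification problems arising in hyperthermia. Preprint, December 2004.

[11] Gilbarg, D. and Trudinger, N.S., 2001, *Elliptic Partial Differential Equations of Second Order*. Springer.

[12] Gittins, K. and Helffer, B., 2018, Courant-sharp Robin eigenvalues for the square and other planar domains. arXiv:1812.09344.

[13] Hayman, W.K., 1978, Some bounds for principal frequency. *Applicable Anal.*, 7:247–254.

[14] Moser, J., 1971, A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20:1077–1092.

[15] Nittka, R., 2011, Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations*, 251:860–880.

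[16] Rauch, J. and Taylor, M., 1975, Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.*, 18:27–59.

[17] Trudinger, N.S., 1973, Linear elliptic operators with measurable coefficients. *Ann. Scuola Norm. Sup. Pisa*, 27:265–308.
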